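# Tolerant Conditional Syntax Splitting: Localizing Inference from Conditional Belief Bases beyond Generalized Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional syntax splitting lets a reasoner answer a query from one of two overlapping subbases of a conditional belief base. It has been established for several inference operators when the splitting is generalized safe. We introduce the strictly larger class of *tolerant* splittings for finite, strongly consistent belief bases. It includes every splitting that meets one of the two halves of generalized safety, and every splitting over a single shared atom. We show that a variant of conditional entailment, lying between c-inference and System W, satisfies conditional relevance at all tolerant splittings and conditional independence at all splittings. Among preferential, consistency-preserving operators with this independence property, none satisfies relevance under a weaker safety condition. Here a safety condition is any class of splittings closed under renaming and under neutral extensions of the retained subbase. For conditions on the discarded subbase alone, we find the weakest one without assuming independence. System W, lexicographic inference, c-inference and all operators based on a single ranking function violate relevance at some tolerant splitting.

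## 1. Introduction

A query to a belief base usually concerns few of its atoms, and one would like to ignore the conditionals about the others. Syntax splitting (Parikh, 1999) formalizes this wish. Kern-Isberner, Beierle and Brewka (2020) expressed it for inductive inference through postulates of relevance and independence, for subbases over disjoint signatures.

Heyninck et al. (2023) allowed the subbases to share atoms, subject to a safety condition. Beierle et al. (2024) treated c-representations in this setting and observed that safety permits only self-fulfilling shared conditionals. Spiegel et al. (2025, 2026) removed this restriction by introducing generalized safety and the postulate (CSynSplit$^{\mathrm g}$). They proved the postulate for lexicographic inference, System W, c-inference, c-core closure, and c-representations chosen by an impact-preserving strategy. More recently, Kern-Isberner et al. (2026) decomposed c-representations over hypertrees.

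These results give sufficient conditions for particular operators. We ask how far safety can be relaxed if the operator may be chosen freely. For strongly consistent belief bases, this article contributes:

- Tolerant splittings, which properly include the generalized safe ones and have the same recognition complexity;
- An operator, *linear conditional entailment*, satisfying independence at all splittings and relevance at all tolerant splittings (Theorem 14);
- A proof that tolerance is the weakest safety condition, in the sense of Definition 16, for preferential, consistency-preserving operators that satisfy independence at all splittings (Theorem 18);
- The weakest condition on the discarded subbase alone, for all preferential, consistency-preserving operators (Corollary 19);
- A proof that the new postulate (CSynSplit$^{\mathrm t}$) is violated by every operator in the above list of Spiegel et al., so that a change of operator is necessary (Corollary 21).

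The operator combines two older ideas: the admissible priority orderings of Geffner and Pearl (1992), and skeptical reasoning over total priority orderings (Brewka, 1989). Comparing what two subbases entail about shared atoms follows the use of conservative extensions for ontology modules (Cuenca Grau et al., 2008).

Sect. 2 fixes notation, and Sect. 3 discusses generalized safety. Tolerant splittings are defined in Sect. 4, and the operator in Sect. 5. Sect. 6 proves optimality, Sect. 7 evaluates the established operators, and Sect. 8 concludes.

## 2. Formal Basics

Let $\mathcal L(\Sigma)$ be the propositional language over a finite signature $\Sigma$, and $\Omega(\Sigma)$ its set of worlds. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$, and identify worlds with complete conjunctions. The reduct of $\omega$ to a subsignature $\Sigma_j$ is $\omega^j$.

A conditional $(B|A)$ is *verified* by the models of $AB$ and *falsified* by those of $A\overline B$. A set of conditionals *tolerates* $(B|A)$ if some world verifies $(B|A)$ and falsifies no member of the set.

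An *ordinal conditional function* (OCF) is a map $\kappa:\Omega(\Sigma)\to\mathbb N_0$ that takes the value $0$ (Spohn, 1988). Put $\kappa(A)=\min\{\kappa(\omega):\omega\models A\}$, with $\min\emptyset=\infty$. We write $A\mathrel{|\!\sim}_\kappa B$ if $A\equiv\bot$ or $\kappa(AB)<\kappa(A\overline B)$. The OCF is a *model* of a finite set $\Delta$ of conditionals if $\kappa(AB)<\kappa(A\overline B)$ for all $(B|A)\in\Delta$. The set is (strongly) *consistent* if it has a model. **Throughout, a belief base is a finite consistent set of conditionals.** A belief base *p-entails* $(B|A)$ if $A\mathrel{|\!\sim}_\kappa B$ for all its models $\kappa$.

An *inductive inference operator* assigns to each belief base $\Delta$, over any finite signature, a relation $\mathrel{|\!\sim}_\Delta$ with two properties: $(B|A)\in\Delta$ implies $A\mathrel{|\!\sim}_\Delta B$, and $A\mathrel{|\!\sim}_\emptyset B$ implies $A\models B$. Subbases are read over the signature of the whole base. An operator is

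- *preferential* if each $\mathrel{|\!\sim}_\Delta$ satisfies System P;
- *consistency-preserving* if $A\mathrel{|\!\sim}_\Delta\bot$ implies $A\equiv\bot$;
- *OCF-based* if each $\mathrel{|\!\sim}_\Delta$ is induced by one OCF.

A preferential operator draws all p-entailed inferences (Adams, 1975; Lehmann and Magidor, 1992).

Every nonempty belief base tolerates one of its members (Pearl, 1990). Repeatedly removing all tolerated members therefore yields the *tolerance partition* $(\Delta^0,\dots,\Delta^m)$. We refer to the following operators.

- **System Z** (Pearl, 1990) ranks a world $0$ if it falsifies nothing. Otherwise its rank is $1+l$, where $l$ is the highest level containing a conditional it falsifies.
- **System W** (Komo and Beierle, 2022) puts $\omega<^{\mathsf w}\omega'$ if, at the highest level where their sets of falsified conditionals differ, the set of $\omega$ is included in that of $\omega'$. It infers $B$ from $A$ if all $<^{\mathsf w}$-minimal models of $A$ satisfy $B$. It extends System Z, as does **lexicographic inference** (Lehmann, 1995).
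- **c-Inference** (Beierle et al., 2018) is skeptical inference over all *c-representations* (Kern-Isberner, 2001). These are the models that rank each world by the sum of fixed nonnegative integer impacts of the conditionals it falsifies.

Our proofs use a sequential form of the tolerance test. It is essentially the witness method of Lehmann and Magidor (1992).

**Definition 1 (run).** A *run* of $\Delta$ is a nonempty finite sequence of worlds, possibly with repetitions, in which every conditional of $\Delta$ falsified by an entry is verified by an earlier entry.

In particular, the first entry of a run falsifies nothing.

**Lemma 2.**

1. A finite set $\Delta$ of conditionals is consistent iff some run verifies each of its members. In this case some run contains all worlds.
2. A belief base does not p-entail $(F|G)$ iff it has a run that contains no model of $GF$ and ends in a model of $G\overline F$.

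*Proof.* 1. Given a model, list all worlds by nondecreasing rank. This is a run, and it verifies every conditional. Conversely, a run that verifies every conditional remains a run when all worlds are appended. Ranking each world by the number of entries before its first occurrence then gives a model.

2. Suppose $G\mathrel{|\!\sim}_\kappa F$ fails for a model $\kappa$. List the worlds of rank below $\kappa(G\overline F)$ by nondecreasing rank, followed by a minimal model of $G\overline F$. This is the required run. Conversely, extend such a run by a run containing all worlds, and rank by first occurrence. The resulting model has $\kappa(G\overline F)<\kappa(GF)$. ∎

## 3. Generalized Safe Conditional Syntax Splitting and its Limitations

**Definition 3 (splitting; Heyninck et al., 2023; Spiegel et al., 2025).** Let $\Sigma$ be the disjoint union of the possibly empty sets $\Sigma_1,\Sigma_2,\Sigma_3$. For $i=1,2$, let $\Delta_i$ consist of the conditionals of the belief base $\Delta$ written over $\Sigma_i\cup\Sigma_3$. If $\Delta=\Delta_1\cup\Delta_2$, we have a *(conditional syntax) splitting*
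$$\Delta=\Delta_1\textstyle\bigcup_{\Sigma_1,\Sigma_2}\Delta_2\mid\Sigma_3 .$$
Put $\Delta_3=\Delta_1\cap\Delta_2$ and $\Delta_{i\setminus3}=\Delta_i\setminus\Delta_3$. For a set $\Lambda$ of conditionals, let
$$\mathit{Free}(\Lambda)=\{\omega^3:\omega\text{ falsifies no member of }\Lambda\}.$$
The splitting is *generalized safe* if $\mathit{Free}(\Delta_{i\setminus3})=\Omega(\Sigma_3)$ for both $i=1$ and $i=2$.

Below, $\{i,i'\}=\{1,2\}$. An operator satisfies *relevance for $\Delta_i$* at a splitting if, for all $A,B\in\mathcal L(\Sigma_i)$ and $E\in\Omega(\Sigma_3)$,
$$AE\mathrel{|\!\sim}_\Delta B\quad\text{iff}\quad AE\mathrel{|\!\sim}_{\Delta_i}B .$$
It satisfies *independence* at the splitting if, for both $i$, all such $A,B,E$, and all $D\in\mathcal L(\Sigma_{i'})$ for which $DE\mathrel{|\!\sim}_\Delta\bot$ does not hold,
$$AE\mathrel{|\!\sim}_\Delta B\quad\text{iff}\quad AED\mathrel{|\!\sim}_\Delta B .$$
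The postulate (CSynSplit$^{\mathrm g}$) requires independence, and relevance for both subbases, at every generalized safe splitting.

Generalized safety fails as soon as one assignment to the shared atoms forces a violation outside $\Delta_3$. This can happen even when the subbases agree completely about those atoms.

**Example 4 ($\Delta^k$).** Spiegel et al. (2026) consider a belief base $\Delta^k$ about birds, penguins, kiwis, flying and wings. With $\Sigma_1=\{p,f\}$, $\Sigma_2=\{w\}$ and $\Sigma_3=\{k,b\}$, it splits into
$$\Delta_1=\{(b|k),(f|b),(\overline f|k),(b|p),(\overline f|p)\},\qquad \Delta_2=\{(b|k),(w|b),(\overline w|k)\}.$$
Neither $\mathit{Free}(\Delta_{1\setminus3})$ nor $\mathit{Free}(\Delta_{2\setminus3})$ contains $kb$. So both halves of generalized safety fail, although each subbase merely makes kiwis exceptional birds.

Some restriction on splittings is nevertheless unavoidable.

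**Example 5.** Let $\Delta_1=\{(x|s),(\overline x|t)\}$ be the Nixon diamond, with $\Sigma_1=\{x\}$, $\Sigma_2=\{z\}$ and $\Sigma_3=\{s,t\}$. For $\Delta_2=\{(tz|s)\}$, the whole base p-entails $(x|st)$. For $\Delta_2=\{(sz|t)\}$, it p-entails $(\overline x|st)$. A preferential operator with relevance at both splittings would infer $\bot$ from $st$ in $\Delta_1$.

## 4. Tolerant Conditional Syntax Splitting

In Example 5, the discarded subbase says something about $\Sigma_3$ that is new to $\Delta_1$ and can be verified only by violating $\Delta_1$. We exclude exactly this combination.

**Definition 6 (tolerant splitting).** A splitting is *tolerant for $\Delta_i$* if every conditional over $\Sigma_3$ that is p-entailed by $\Delta_{i'}$ is p-entailed by $\Delta_i$ or tolerated by $\Delta_{i\setminus3}$. It is *tolerant* if it is tolerant for both subbases.

The next lemma restates this in terms of runs. A run is *within* $X\subseteq\Omega(\Sigma_3)$ if the $\Sigma_3$-reducts of all its entries lie in $X$.

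**Lemma 7.** A splitting is tolerant for $\Delta_i$ iff the following holds. For every run $\omega_1,\dots,\omega_k$ of $\Delta_i$, there is a run of $\Delta_{i'}$ within
$$X=\mathit{Free}(\Delta_{i\setminus3})\cup\{\omega_1^3,\dots,\omega_k^3\}$$
whose last entry has reduct $\omega_k^3$.

*Proof.* "⇒": Read $X$ as the disjunction of its members. The conditional $(\overline X\,|\,\overline X\vee\omega_k^3)$ is verified exactly by the worlds with reduct outside $X$, and falsified exactly by those with reduct $\omega_k^3$. It is not tolerated by $\Delta_{i\setminus3}$, and by Lemma 2 it is not p-entailed by $\Delta_i$. Hence $\Delta_{i'}$ does not p-entail it, and Lemma 2 supplies the run.

"⇐": Let $(F|G)$ over $\Sigma_3$ be neither tolerated by $\Delta_{i\setminus3}$ nor p-entailed by $\Delta_i$. Take a run of $\Delta_i$ as in Lemma 2(2). No member of the associated set $X$ satisfies $GF$. The corresponding run of $\Delta_{i'}$ therefore shows that $\Delta_{i'}$ does not p-entail $(F|G)$. ∎

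**Proposition 8.** Each of the following conditions makes a splitting tolerant.

1. $\mathit{Free}(\Delta_{i\setminus3})=\Omega(\Sigma_3)$ for at least one $i$.
2. $|\Sigma_3|\le1$.
3. $\Delta_1$ and $\Delta_2$ p-entail the same conditionals over $\Sigma_3$.

In particular, every generalized safe splitting is tolerant.

*Proof.* 1. We apply Lemma 7. For tolerance for $\Delta_i$, we have $X=\Omega(\Sigma_3)$, and $\Delta_{i'}$ has a run containing all worlds. For tolerance for $\Delta_{i'}$, take a run of $\Delta_{i'}$. Change the $\Sigma_i$-part of each entry so that nothing in $\Delta_{i\setminus3}$ is falsified. As $\Delta_3\subseteq\Delta_{i'}$, the result is a run of $\Delta_i$ with the same $\Sigma_3$-reducts.

2. Let $\Delta_{i'}$ p-entail $(F|G)$ over $\Sigma_3$. If $G\models F$, then $\Delta_i$ p-entails it too. Otherwise $G\overline F$ and $GF$ are both satisfiable. Since $|\Omega(\Sigma_3)|\le2$, this forces $G\equiv\top$. A world falsifying nothing in $\Delta$ is a run of $\Delta_{i'}$, so it satisfies $F$. It shows that $\Delta_{i\setminus3}$ tolerates $(F|G)$.

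3. This is immediate from Definition 6. ∎

**Example 9 ($\Delta^k$ cont.).** In Example 4, $\Delta_1$ consists of a copy of $\Delta_2$, with $f$ in place of $w$, and two conditionals with antecedent $p$. Every run of the copy becomes a run of $\Delta_1$ when $p$ is made false. By Lemma 2, the two subbases p-entail the same conditionals over $\{k,b\}$. The splitting is thus tolerant without being generalized safe.

We obtain the following postulates.

**(CRel$^{\mathrm t}$)** Relevance for both subbases holds at every tolerant splitting.

**(CInd$^{\mathrm t}$)** Independence holds at every tolerant splitting.

**(CSynSplit$^{\mathrm t}$)** Both (CRel$^{\mathrm t}$) and (CInd$^{\mathrm t}$) hold.

Although tolerance quantifies over all conditionals on $\Sigma_3$, testing it has the same worst-case complexity as testing generalized safety.

**Proposition 10.** Deciding whether a given splitting is tolerant is $\Pi_2^p$-complete. The same holds for generalized safety.

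*Proof.* To refute tolerance, guess $i$ and a run violating Lemma 7. We may keep only its last entry and those entries that first verify some conditional, since this leaves a run and can only shrink $X$. So $|\Delta_i|+1$ entries suffice.

Starting from $W=\emptyset$, repeatedly add to $W$ a conditional of $\Delta_{i'}$ verified by a world that has reduct in $X$ and falsifies nothing in $\Delta_{i'}\setminus W$. When $W$ stops growing, the entries of runs of $\Delta_{i'}$ within $X$ are exactly the worlds with reduct in $X$ that falsify nothing in $\Delta_{i'}\setminus W$. Membership in $X$ is in NP, so polynomially many NP queries check the guess. Hence tolerance is in $\Pi_2^p$. Generalized safety is a $\forall\exists$ statement by definition.

For hardness, take a formula $\forall\vec y\,\exists\vec z\,\varphi$ in which some atom of $\vec z$ occurs. With new atoms $a,b,x$, put
$$\Delta_1=\{(\overline a x|\top)\},\qquad\Delta_2=\{(\varphi\vee\overline b\,|\,a)\},$$
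where $\Sigma_1=\{x\}$, $\Sigma_2=\vec z$ and $\Sigma_3=\vec y\cup\{a,b\}$. A model of $\overline ax$ followed by a model of $a\overline b$ shows consistency.

If the formula is true, Proposition 8(1) gives tolerance. Otherwise let $E$ extend a counterexample for $\vec y$ by $ab$. A model of $\overline ax$ followed by a model of $E$ is a run of $\Delta_1$. Within its set $X$, no world verifies the conditional of $\Delta_2$, while all models of $E$ falsify it. So tolerance fails by Lemma 7. With $\Delta_1=\emptyset$, the same reduction works for generalized safety. ∎

## 5. An Inductive Inference Operator Satisfying (CSynSplit$^{\mathrm t}$)

### 5.1 Linear Conditional Entailment

**Definition 11 (linear conditional entailment).** A *tolerance ordering* of $\Delta$ is an enumeration $\pi=(\delta_1,\dots,\delta_n)$ of $\Delta$ in which each $\delta_j$ is tolerated by $\{\delta_j,\dots,\delta_n\}$. Put
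$$\kappa_\pi(\omega)=\sum_{j\,:\ \omega\text{ falsifies }\delta_j}2^j .$$
We write $A\mathrel{|\!\sim}^{\mathrm{lin}}_\Delta B$ if $A\mathrel{|\!\sim}_{\kappa_\pi}B$ for every tolerance ordering $\pi$ of $\Delta$.

Tolerance orderings are the total ones among the admissible priority orderings of Geffner and Pearl (1992). Their conditional entailment also ranges over partial orderings, and we make no claim about it here. Note that $\kappa_\pi(\omega)<\kappa_\pi(\omega')$ iff the last conditional falsified by exactly one of the two worlds exists and is falsified by $\omega'$.

**Proposition 12.** Linear conditional entailment is a preferential, consistency-preserving inductive inference operator. It extends c-inference and is extended by System W.

*Proof.* Listing the tolerance partition level by level gives a tolerance ordering, so one exists. For any tolerance ordering, $\delta_j$ has a verifying world of rank less than $2^j$, while its falsifying worlds have rank at least $2^j$. Also, some world falsifies nothing. Thus each $\kappa_\pi$ is a c-representation. For $\Delta=\emptyset$ it is constantly $0$. Since System P is preserved under intersections, all claims but the last follow.

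Let $\omega$ be a $<^{\mathsf w}$-minimal model of $A$. Let $\pi$ list the tolerance partition level by level, starting each level with the conditionals that $\omega$ falsifies. Suppose $\kappa_\pi(\omega')<\kappa_\pi(\omega)$, and let $\delta\in\Delta^l$ be the last conditional falsified by exactly one of the two worlds. They falsify the same conditionals above level $l$. Every member of $\Delta^l$ not falsified by $\omega$ comes after $\delta$, so it is not falsified by $\omega'$ either. Hence $\omega'<^{\mathsf w}\omega$, and $\omega'\not\models A$.

So $\omega$ is a $\kappa_\pi$-minimal model of $A$. If $A\mathrel{|\!\sim}^{\mathrm{lin}}_\Delta B$, it satisfies $B$. ∎

### 5.2 Relevance and Independence

At a tolerant splitting, the discarded subbase may move conditionals to other levels of the tolerance partition. The key fact is that it cannot rule out any ordering of the conditionals specific to the retained subbase.

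**Lemma 13.** Let a splitting be tolerant for $\Delta_1$. Then the tolerance orderings of $\Delta$ and those of $\Delta_1$ induce the same set of orderings on $\Delta_{1\setminus3}$.

*Proof.* A tolerance ordering of $\Delta$ restricts to one of $\Delta_1$.

Conversely, let $\pi=(\delta_1,\dots,\delta_n)$ be a tolerance ordering of $\Delta_1$. For each $j$, choose a world $\omega_j$ that verifies $\delta_j$ and falsifies none of $\delta_j,\dots,\delta_n$. We list $\Delta$ one conditional at a time. Let $R\ne\emptyset$ be the set not yet listed, and put
$$M=R\cap\Delta_{1\setminus3},\qquad N=R\cap\Delta_2 ,$$
so that $R=M\cup N$. It suffices to show that $R$ tolerates a member of $N$ or the $\pi$-first member of $M$. Always listing such a conditional next gives a tolerance ordering of $\Delta$ that agrees with $\pi$ on $\Delta_{1\setminus3}$.

If $M=\emptyset$, then $R=N$ is consistent and tolerates one of its members. Otherwise let $\delta_k$ be the first member of $M$. The sequence $\omega_1,\dots,\omega_k$ is a run of $\Delta_1$, and none of its entries falsifies a member of $M$. Consequently
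$$X=\mathit{Free}(\Delta_{1\setminus3})\cup\{\omega_1^3,\dots,\omega_k^3\}\subseteq\mathit{Free}(M).$$
Lemma 7 gives a run $\nu_1,\dots,\nu_m$ of $\Delta_2$ within $X$ with $\nu_m^3=\omega_k^3$.

*Case 1: some entry verifies a member of $N$.* Let $\nu_j$ be the first such entry, verifying $\gamma\in N$. By the definition of a run, $\nu_j$ falsifies nothing in $N$. As $\nu_j^3\in\mathit{Free}(M)$, we can change its $\Sigma_1$-part so that it falsifies nothing in $M$. This change does not affect $N$. Hence $R$ tolerates $\gamma$.

*Case 2: no entry verifies a member of $N$.* Then no entry falsifies a member of $N$. The world $\omega_k^1\nu_m^2\omega_k^3$ verifies $\delta_k$ and falsifies nothing in $M\cup N$. Hence $R$ tolerates $\delta_k$. ∎

**Theorem 14.** Linear conditional entailment satisfies independence at every splitting. It satisfies relevance for $\Delta_i$ at every splitting that is tolerant for $\Delta_i$. In particular, it satisfies (CSynSplit$^{\mathrm t}$).

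*Proof.* By symmetry let $i=1$. We use the additivity of c-representations, as in Beierle et al. (2024). For a tolerance ordering $\pi$ of $\Delta$, write
$$\kappa_\pi(\omega)=g(\omega^1\omega^3)+h(\omega^2\omega^3),$$
where $g$ sums the impacts from $\Delta_{1\setminus3}$ and $h$ those from $\Delta_2$. For $C\in\mathcal L(\Sigma_1)$, $E\in\Omega(\Sigma_3)$ and satisfiable $D\in\mathcal L(\Sigma_2)$,
$$\kappa_\pi(CED)=\min_{\omega^1\models C}g(\omega^1E)+\min_{\omega^2\models D}h(\omega^2E).$$
The second term is finite and does not depend on $C$. So, for $A,B\in\mathcal L(\Sigma_1)$, the inference $AED\mathrel{|\!\sim}_{\kappa_\pi}B$ holds iff
$$\text{every }\omega^1\text{ minimizing }g(\omega^1E)\text{ among the models of }A\text{ satisfies }B. \tag{1}$$
Statement (1) does not mention $D$. Comparing with $D=\top$ proves independence.

Comparisons of values of $g$ are decided by the last conditional of $\Delta_{1\setminus3}$ falsified by exactly one of the two worlds. Thus (1) depends on $\pi$ only through the ordering induced on $\Delta_{1\setminus3}$. The same calculation applies to tolerance orderings of $\Delta_1$, with $h$ summing over $\Delta_3$. Lemma 13 now gives relevance. ∎

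**Example 15 ($\Delta^k$ cont.).** Every tolerance ordering of $\Delta_2=\{(b|k),(w|b),(\overline w|k)\}$ starts with $(w|b)$, so $kb\mathrel{|\!\sim}^{\mathrm{lin}}_{\Delta_2}\overline w$. Theorem 14 yields $pfkb\mathrel{|\!\sim}^{\mathrm{lin}}_{\Delta^k}\overline w$ from these three of the seven conditionals.

## 6. Tolerance is the Weakest Safety Condition

An operator can satisfy relevance at an individual splitting by coincidence, so we compare classes of splittings. In this section $\Delta_1$ is the retained subbase and $\Delta_2$ the discarded one.

**Definition 16 (safety condition).** A *neutral extension* of a splitting adds new atoms to $\Sigma_1$ and adds conditionals to $\Delta_1$, each containing a new atom and no atom of $\Sigma_2$, such that

- the whole base stays consistent;
- $\Delta_1$ p-entails no additional conditionals over the old $\Sigma_1\cup\Sigma_3$;
- $\mathit{Free}(\Delta_{1\setminus3})$ is unchanged.

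A *safety condition* is a class of splittings closed under renaming of atoms and under neutral extensions. It is *one-sided* if membership depends only on $\Sigma_2$, $\Sigma_3$ and $\Delta_2$.

Generalized safety, tolerance, and tolerance for $\Delta_1$ are safety conditions. The half of generalized safety that concerns $\Delta_2$ is a one-sided one.

We now turn any failure of tolerance into a conflict like that of Example 5. Fix a splitting that is not tolerant for $\Delta_1$. Choose $(F|G)$ over $\Sigma_3$ that is p-entailed by $\Delta_2$, not p-entailed by $\Delta_1$, and not tolerated by $\Delta_{1\setminus3}$. Put $U=GF$ and $V=G\overline F$. Then $V$ is satisfiable, and hence so is $U$.

Fix also a run $\rho_*$ of $\Delta$ containing all worlds, and let $E_0$ be the $\Sigma_3$-reduct of its first entry. Primes denote copies over a disjoint copy $\Sigma'$ of $\Sigma$. Over the signature $\Sigma\cup\Sigma'\cup\{a,b,x\}$, with $a,b,x$ new, define
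$$\Theta=\{(x|a),\ (\overline x|b),\ (V|a\overline b),\ (V'|\overline ab),\ (ab|U),\ (ab|U')\},$$
$$\Gamma=\Delta_1\cup\Delta_1'\cup\Theta,\qquad\varepsilon=(E_0E_0'\,|\,ab).$$

**Lemma 17.**

1. $\Gamma\cup\Delta_2\cup\{\varepsilon\}$ is consistent.
2. The splitting of $\Gamma\cup\Delta_2$ into $\Gamma$ and $\Delta_2$, conditional on $\Sigma_3$, is a neutral extension of the given splitting.
3. $\Gamma\cup\Delta_2$ p-entails $(x|ab)$.

The same holds for the primed copy of the splitting, with $\Delta_2'$, $\Sigma_3'$ and $\overline x$ in place of $\Delta_2$, $\Sigma_3$ and $x$.

*Proof.* Write worlds as triples over $\Sigma$, $\Sigma'$ and $\{a,b,x\}$. By Lemma 2, $\Delta_1$ has a run $\nu_1,\dots,\nu_k$ with no model of $U$ and with $\nu_k\models V$.

Let $\rho=(\omega_0,\dots,\omega_m)$ be any run of $\Delta_1$. The world $\omega_0$ falsifies nothing in $\Delta_1$. As $\Delta_{1\setminus3}$ does not tolerate $(F|G)$, we have $\omega_0\not\models U$. Let $\widehat\rho$ be the concatenation of three blocks:
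$$\begin{aligned}
&(\omega_0,\nu_j',\overline a\,\overline b\,\overline x) &&\text{for }j=1,\dots,k,\\
&(\omega_0,\nu_k',\overline a\,b\,\overline x),\\
&(\omega_j,\omega_0',a\,b\,x) &&\text{for }j=0,\dots,m.
\end{aligned}$$
In the first block no conditional of $\Theta$ is applicable. The second block verifies $(\overline x|b)$ and $(V'|\overline ab)$ and falsifies nothing in $\Theta$. In the third block, the only falsified member of $\Theta$ is $(\overline x|b)$. The first two components form runs of $\Delta_1$ and $\Delta_1'$. Hence $\widehat\rho$ is a run of $\Gamma$. It has the same set of $\Sigma$-reducts as $\rho$, and the same last $\Sigma$-reduct.

1. For $\rho=\rho_*$, the sequence $\widehat\rho$ is a run of $\Gamma\cup\Delta_2$. Its first model of $ab$ verifies $\varepsilon$, so it is also a run of $\Gamma\cup\Delta_2\cup\{\varepsilon\}$. It verifies all of $\Delta$, as well as $(x|a)$, $(\overline x|b)$, $(V'|\overline ab)$ and $(ab|U)$.

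Append $(\omega_0,\omega_j',abx)$ for $j=0,\dots,m$. This keeps it a run and verifies $\Delta_1'$ and $(ab|U')$. Finally append $(\nu_k,\omega_0',a\overline bx)$, which verifies the one remaining conditional $(V|a\overline b)$. Lemma 2(1) gives consistency.

2. Each member of $\Gamma\setminus\Delta_1$ contains a new atom and no atom of $\Sigma_2$. By Lemma 2(2), the passage from $\rho$ to $\widehat\rho$ shows that $\Gamma$ has no additional p-consequences over $\Sigma_1\cup\Sigma_3$. If $\omega$ falsifies nothing in $\Delta_{1\setminus3}$, then $\omega\not\models U$, so $(\omega,\nu_1',\overline a\,\overline b\,\overline x)$ falsifies nothing in $\Gamma\setminus\Delta_3$. Thus $\mathit{Free}(\Gamma\setminus\Delta_3)=\mathit{Free}(\Delta_{1\setminus3})$.

3. Every model $\kappa$ of $\Gamma\cup\Delta_2$ satisfies
$$\kappa(ab)\le\kappa(U)<\kappa(V)\le\kappa(a\overline b).$$
The outer inequalities come from $(ab|U)$ and $(V|a\overline b)$, and the middle one from $\Delta_2$. So the minimal models of $ab$ are the minimal models of $a$, and these satisfy $x$.

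For the last assertion, exchange primed with unprimed atoms, $a$ with $b$, and $x$ with $\overline x$. This preserves $\Gamma$ and $\varepsilon$ up to equivalence of formulas. ∎

**Theorem 18.** Let $\mathcal S$ be a safety condition. Suppose a preferential, consistency-preserving operator satisfies relevance for $\Delta_1$ at every splitting in $\mathcal S$. Assume in addition that

- (i) the operator satisfies independence at every splitting, or
- (ii) $\mathcal S$ is one-sided.

Then every splitting in $\mathcal S$ is tolerant for $\Delta_1$.

*Proof.* Suppose a splitting in $\mathcal S$ is not tolerant for $\Delta_1$, and apply the construction above. Put $\Gamma^*=\Gamma$ in case (i) and $\Gamma^*=\Gamma\cup\{\varepsilon\}$ in case (ii). Let $\Delta^*=\Gamma^*\cup\Delta_2$, which is consistent by Lemma 17(1).

The splitting of $\Delta^*$ into $\Gamma^*$ and $\Delta_2$, conditional on $\Sigma_3$, lies in $\mathcal S$. This follows from Lemma 17(2) in case (i), and from one-sidedness in case (ii). By Lemma 17(3), $ab\mathrel{|\!\sim}_{\Delta^*}x$. We claim that
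$$abE_0E_0'\mathrel{|\!\sim}_{\Delta^*}x. \tag{2}$$

In case (i), $x$ occurs only in $(x|a)$ and $(\overline x|b)$. So $\Delta^*$ also has a splitting with subsignatures $\{x\}$ and $\Sigma\cup\Sigma'$, conditional on $\{a,b\}$. Independence at this splitting, with $D=E_0E_0'$, gives (2). Its side condition holds by consistency preservation. In case (ii), we obtain (2) from $\varepsilon$ by cautious monotony.

Relevance, applied to (2) with $A=abE_0'$ and $E=E_0$, yields
$$abE_0E_0'\mathrel{|\!\sim}_{\Gamma^*}x .$$
The primed copy of the given splitting is also in $\mathcal S$. The same argument for $\Gamma^*\cup\Delta_2'$ yields
$$abE_0E_0'\mathrel{|\!\sim}_{\Gamma^*}\overline x .$$
Hence $\bot$ is inferred from the satisfiable formula $abE_0E_0'$, a contradiction. ∎

By Proposition 12 and Theorem 14, linear conditional entailment satisfies hypothesis (i) and attains this bound. The one-sided case also has an exact answer: beyond $\Delta_3$, the discarded subbase may contribute only unconditional beliefs about the shared atoms.

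**Corollary 19.** Consider the one-sided safety conditions under which some preferential, consistency-preserving operator satisfies relevance for $\Delta_1$. The largest of them is:

> (†) Whenever $\Delta_2$ p-entails a conditional $(F|G)$ over $\Sigma_3$, either $\Delta_3$ p-entails $(F|G)$ or $\Delta_2$ p-entails $(GF|\top)$.

*Proof.* Condition (†) is one-sided. If $\Delta_2$ p-entails $(GF|\top)$, then a world falsifying nothing in $\Delta$ verifies $(F|G)$, so $\Delta_{1\setminus3}$ tolerates $(F|G)$. Hence (†) implies tolerance for $\Delta_1$, and Theorem 14 applies.

Conversely, let $(F|G)$ violate (†) at some splitting. With a new atom $x$, replace $\Delta_1$ by
$$\Delta_3\cup\{(x\wedge\neg(GF)\,|\,\top)\}.$$
By Lemma 2(2), some world falsifies nothing in $\Delta_2$ and satisfies $\neg(GF)$. Make $x$ true in it, and prefix it to a run of $\Delta_2$ containing all worlds. This shows that the new base is consistent.

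The added conditional does not tolerate $(F|G)$. A run of $\Delta_3$ refuting $(F|G)$ as in Lemma 2(2), with $x$ made true throughout, is a run of the new $\Delta_1$. So the new splitting is not tolerant for $\Delta_1$. By Theorem 18(ii), it belongs to none of the conditions under consideration. By one-sidedness, neither does the original splitting. ∎

## 7. (CSynSplit$^{\mathrm t}$) Properly Strengthens (CSynSplit$^{\mathrm g}$)

We finally show that the established operators cannot take the place of linear conditional entailment in Theorem 14.

**Proposition 20.** (CRel$^{\mathrm t}$) is violated by

1. every preferential, consistency-preserving operator that extends System Z;
2. c-inference;
3. every OCF-based operator.

*Proof.* 1. Let $\Delta_1=\{(x|s),(\overline x|t)\}$ and $\Delta_2=\{(\overline sz|\top)\}$, with $\Sigma_1=\{x,t\}$, $\Sigma_2=\{z\}$ and $\Sigma_3=\{s\}$. The splitting is tolerant by Proposition 8(2). In the tolerance partition of $\Delta$, the conditional $(x|s)$ has level $1$ and the others have level $0$. So System Z ranks $stx$ at $1$ and $st\overline x$ at $2$, and relevance gives $st\mathrel{|\!\sim}_{\Delta_1}x$. With $\Delta_2=\{(\overline tz|\top)\}$ and $\Sigma_3=\{t\}$, we likewise get $st\mathrel{|\!\sim}_{\Delta_1}\overline x$, a contradiction.

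2. Let $\Delta_1=\{(x|\top),(x|s)\}$ and $\Delta_2=\{(sz|\top)\}$, with $\Sigma_3=\{s\}$. This splitting is tolerant too. Every c-representation of $\Delta_1$ has
$$\kappa(\overline sx)=0<\kappa(\overline x)=\kappa(\overline s\,\overline x),$$
so $x$ is c-inferred from $\overline s$ in $\Delta_1$. For $\Delta$, the impacts $0,1,1$, in the order listed, give a c-representation with $\kappa(\overline sx)=\kappa(\overline s\,\overline x)=1$. So the inference fails in $\Delta$.

3. Over $\{a,b,x,c,d,y\}$, let
$$N_1=\{(x|a),(\overline x|b)\},\qquad N_2=\{(y|c),(\overline y|d)\}.$$
From $ab$ in $N_1$, the operator cannot infer both $x$ and $\overline x$. Assume that it does not infer $x$; otherwise exchange $a$ with $b$ and $x$ with $\overline x$ in what follows. Likewise assume that it does not infer $y$ from $cd$ in $N_2$. Put
$$\Delta=N_1\cup N_2\cup\{(ab\vee cd\,|\,a\vee c)\}.$$
The run $\overline ab\overline x\,\overline cd\overline y,\ abxcdy$ shows that $\Delta$ is consistent.

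Split $\Delta$ into $\Delta_1=N_1$ and $\Delta_2=\Delta\setminus N_1$, conditional on $\{a,b\}$. Here $\Delta_3=\emptyset$. Omitting irrelevant atoms, we have:

- $\overline a\,\overline b\,\overline cd\overline y,\ \overline a\,\overline b\,cdy$ is a run of $\Delta_2$ within $\mathit{Free}(\Delta_1)$ that verifies all of $\Delta_2$.
- $\overline ab\overline x,\ abx$ is a run of $\Delta_1$ within $\mathit{Free}(\Delta_2)$ that verifies all of $\Delta_1$. For the memberships in $\mathit{Free}(\Delta_2)$, make $c$ and $d$ false.

Any world can be appended to either run, so the splitting is tolerant by Lemma 7. Symmetrically, so is the splitting of $N_2$ conditional on $\{c,d\}$.

Let $\kappa$ be the OCF assigned to $\Delta$, and suppose (CRel$^{\mathrm t}$) holds. Then $\kappa(ab\overline x)\le\kappa(abx)$. Together with $(x|a)$, this gives
$$\kappa(a)<\kappa(a\overline x)\le\kappa(ab\overline x)=\kappa(ab).$$
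Similarly $\kappa(c)<\kappa(cd)$. Hence $\kappa(a\vee c)<\kappa(ab\vee cd)$, so $\kappa$ is not a model of $(ab\vee cd\,|\,a\vee c)$, a contradiction. ∎

**Corollary 21.** (CSynSplit$^{\mathrm t}$) implies (CSynSplit$^{\mathrm g}$), and the converse fails. Lexicographic inference, System W, c-inference, c-core closure, and inference with a c-representation chosen by any selection strategy all violate (CSynSplit$^{\mathrm t}$).

*Proof.* The implication follows from Proposition 8. Lexicographic inference and System W fall under Proposition 20(1), and c-inference under 20(2). The remaining operators are OCF-based and fall under 20(3). System W satisfies (CSynSplit$^{\mathrm g}$) (Spiegel et al., 2026), so the converse fails. ∎

## 8. Conclusions and Future Work

For strongly consistent belief bases, we extended conditional syntax splitting from generalized safe to tolerant splittings, using an operator between c-inference and System W. In the sense of Theorem 18, no weaker safety condition is possible. The extension has an unavoidable cost: a preferential, consistency-preserving operator that achieves it can neither extend System Z nor be based on a single ranking function.

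Theorem 18 concerns classes closed under renaming and neutral extension, and does not exclude relevance at particular non-tolerant splittings. For conditions that are not one-sided, it assumes independence at all splittings. We leave open which classes become possible when independence is required only within the class. Weakly consistent belief bases also remain to be treated.
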